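# A Short Proof of the Row-wise and Entrywise Error Bounds for Randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized singular value decomposition (RSVD) estimates the $k$ leading left singular vectors $U$ of a matrix $M$ by those of a Gaussian sketch of a power of $M$. For arbitrary $M$, Zhang and Tang bounded the error of this estimate $U_g$ in the $\ell_2$ and $\ell_{2,\infty}$ distances, and also bounded the entries of $(U_gU_g^\top-UU^\top)M$. We give a short proof of all three bounds. By projecting the equations that define the singular vectors of the sketch, we reduce the error in any fixed direction to two lengths: that of a Gaussian vector, and that of its projection onto an independent $k$-dimensional subspace. No perturbation theorem is used, and the only probabilistic estimate is the standard one for the extreme singular values of a Gaussian matrix. The proof also removes a hypothesis and gives smaller bounds.

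## 1 Introduction

Many statistical procedures begin by replacing a data matrix with a few of its leading singular vectors. In spectral clustering and matrix completion the conclusions concern individual rows or entries, so the singular vectors must be accurate row by row. For large matrices these vectors are often computed by RSVD (Halko et al., 2011), and its row-wise error then becomes part of the statistical analysis.

Most guarantees for RSVD, such as those of Halko et al. (2011) and Saibaba (2019), use unitarily invariant norms, which do not show how the error is distributed among the rows. The main theorem of Zhang and Tang (2022, Theorem 2) supplies this information. It gives $\ell_{2,\infty}$ and entrywise bounds with no structural assumption on the matrix, and it underlies their results on random graphs, matrix completion and PCA. Its proof combines three singular value decompositions, two Procrustes alignments, the perturbation theorems of Wedin (1972) and Cai and Zhang (2018), and Bernstein's inequality for products of Gaussians. A second round of estimates then gives the entrywise bound.

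This paper proves that theorem, and the accompanying $\ell_2$ bound, directly from the singular vector equations of the sketch. We bound the error in one arbitrary direction. Coordinate directions give the $\ell_{2,\infty}$ bound, and the columns of the matrix then give the entrywise bound. Section 2 states the results and discusses earlier work. Section 3 contains the complete proof.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $e_i$ for a coordinate vector, and $\preceq$ for the positive semidefinite order. For a matrix $N$, its $i$th largest singular value is $\sigma_i(N)$, its largest row norm is $\|N\|_{2,\infty}$, and its largest absolute entry is $\|N\|_{\max}$. The symbol $\|\cdot\|_{\mathrm{ui}}$ stands for any unitarily invariant norm, with matrices of different sizes compared by padding with zeros.

If $U_1,U_2\in\mathbb R^{m\times k}$ have orthonormal columns, then

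$$
d_2(U_1,U_2)=\min_Q\|U_1-U_2Q\|,\qquad d_{2,\infty}(U_1,U_2)=\min_Q\|U_1-U_2Q\|_{2,\infty},
$$

where $Q$ ranges over the $k\times k$ orthogonal matrices. The diagonal matrix $\sin\Theta(U_1,U_2)$ lists the singular values of $(I-U_1U_1^\top)U_2$. A matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables.

### 1.2 Randomized SVD

Fix a matrix $M\in\mathbb R^{m\times n}$, a rank $k$, a sketching dimension $\tilde k\ge k$, and any number $g\ge1$ of power iterations. Put

$$
(B,\tilde g)=\begin{cases}(M^g,\ g)&\text{if $M$ is symmetric},\\ (M(M^\top M)^g,\ 2g+1)&\text{otherwise}.\end{cases}
$$

RSVD draws an $n\times\tilde k$ standard Gaussian matrix $G$ and forms the sketch $Y=BG$. It returns the matrix $U_g$ of the $k$ leading left singular vectors of $Y$, with ties broken arbitrarily. We treat the two cases together, since all we need to know about $B$ is that

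$$
BB^\top=(MM^\top)^{\tilde g}.\tag{1.1}
$$

## 2 Theoretical results

Write $\sigma_i=\sigma_i(M)$, with $\sigma_i=0$ for $i>\min\{m,n\}$. We take $\sigma_k>0$, so that $\zeta=\sigma_{k+1}/\sigma_k$ is defined. Split a thin SVD of $M$ as

$$
M=U\Sigma V^\top+U_\perp\Sigma_\perp V_\perp^\top,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k).
$$

Throughout, $c,\vartheta\in(0,1)$ are arbitrary and the sketching dimension satisfies

$$
n\ge\tilde k\ge(1-c)^{-2}\Bigl(\sqrt k+\sqrt{2\log\vartheta^{-1}}\Bigr)^2.\tag{2.1}
$$

This is the setting of Zhang and Tang (2022), whose $\hat{\mathbf M}$ and $c_{\mathrm{gap}}$ are our $M$ and $c$. We abbreviate

$$
\varepsilon=\frac{3\sqrt n\,\zeta^{\tilde g}}{c\sqrt{\tilde k}},
$$

which need not be small. The next two statements are their Theorems 1 and 2.

**Theorem 1.** *With probability at least $1-\vartheta-2e^{-n/2}$,*

$$
\|\sin\Theta(U_g,U)\|_{\mathrm{ui}}\le\frac{3\sqrt n\,\|\Sigma_\perp^{\tilde g}\|_{\mathrm{ui}}}{c\sqrt{\tilde k}\,\sigma_k^{\tilde g}}
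\qquad\text{and}\qquad
d_2(U_g,U)\le\sqrt2\,\|\sin\Theta(U_g,U)\|\le\sqrt2\,\varepsilon .
$$

**Theorem 2.** *For $\delta\in(0,1)$ and $u\ge0$, let*

$$
r(\delta,u)=\frac{\sqrt{128}\,e\,(k\log\delta^{-1})^{1/2}\zeta^{\tilde g}}{c^2\tilde k^{1/2}}
+\frac{18\,n\,u\,\zeta^{2\tilde g}}{c^2\tilde k}
+\frac{36\,n\,(\log\delta^{-1})^{1/2}\zeta^{3\tilde g}}{c^3\tilde k}.
$$

*Given $\delta,\gamma\in(0,1)$, set $r_{2,\infty}=r(\delta,\|U\|_{2,\infty})$ and $\tilde r_{2,\infty}=r(\gamma,\|V\|_{2,\infty})$. With probability at least $1-4m\tilde k\delta-\vartheta-2e^{-n/2}$,*

$$
d_{2,\infty}(U_g,U)\le r_{2,\infty}.\tag{2.2}
$$

*With probability at least $1-4\tilde k(m\delta+n\gamma)-\vartheta-2e^{-n/2}$,*

$$
\|(U_gU_g^\top-UU^\top)M\|_{\max}\le\sigma_1\bigl(r_{2,\infty}\tilde r_{2,\infty}+\|U\|_{2,\infty}\tilde r_{2,\infty}+\|V\|_{2,\infty}r_{2,\infty}\bigr).\tag{2.3}
$$

Zhang and Tang also assume $\tilde k\ge2\log\delta^{-1}$ and $\tilde k\ge2\log\gamma^{-1}$, which we do not need. We deduce both parts of Theorem 2 from the following estimate, in which

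$$
h_\delta(d)=\sqrt d+1+\sqrt{2\log\delta^{-1}}.
$$

**Proposition 1.** *There are an event $\mathcal E$, with $\mathbb P(\mathcal E)\ge1-\vartheta-e^{-n/2}$, and a random orthogonal matrix $Q$ with the following property. For every $\delta\in(0,1)$ and every deterministic $a\in\mathbb R^m$ with $\|a\|\le1$, the inequality*

$$
\|a^\top(U_g-UQ)\|\le\frac{\zeta^{\tilde g}}{c\sqrt{\tilde k}}\bigl\{h_\delta(k)+\varepsilon^2h_\delta(\tilde k)\bigr\}+\varepsilon^2\|a^\top U\|\tag{2.4}
$$

*holds on $\mathcal E$ outside an event of probability at most $2\delta$.*

**Remark 1 (The idea of the proof).** Let $Z=(I-UU^\top)Y$, and let $W$ contain the $k$ leading right singular vectors of $Y$. The main task is to bound $a^\top ZW$. If $W$ were independent of $Z$, this would be a Gaussian vector of dimension $k$. It is not independent, and simply discarding $W$ replaces $k$ by $\tilde k$. However, the eigenvector equation for $Y^\top Y$ shows at once that $W$ lies within $\varepsilon^2$ of the row space of $U^\top Y$. That space has dimension $k$ and is independent of $Z$. Only the projection onto it is needed, so no basis has to be chosen for it or aligned with $W$.

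**Remark 2 (A smaller bound).** Suppose $\tilde k\ge2\log\delta^{-1}$, so that $h_\delta(\tilde k)\le3\tilde k^{1/2}$. Applying Eq. (2.4) to $e_1,\dots,e_m$ gives

$$
d_{2,\infty}(U_g,U)\le\frac{\bigl(\sqrt k+1+\sqrt{2\log\delta^{-1}}\bigr)\zeta^{\tilde g}}{c\,\tilde k^{1/2}}+\frac{9n\|U\|_{2,\infty}\zeta^{2\tilde g}}{c^2\tilde k}+\frac{27n\,\zeta^{3\tilde g}}{c^3\tilde k}
$$

with probability at least $1-2m\delta-\vartheta-e^{-n/2}$. Compared with $r_{2,\infty}$, the first term has a sum in place of the product $(k\log\delta^{-1})^{1/2}$, and the last term has no logarithm.

### 2.1 Comparison with existing results

The only earlier proof of Theorem 2 known to us is the one in Section S6 of Zhang and Tang (2022). From it we keep the splitting of the sketch into leading and trailing parts, the event $\mathcal E$, and the final expansion of $U_gU_g^\top-UU^\top$. The three terms in our Eq. (3.6) play the same roles as their three terms. What changes is the work needed to obtain and bound them.

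| Step | Zhang and Tang (2022) | This paper |
|---|---|---|
| Decomposition | SVDs of $Y$ and $UU^\top Y$, aligned on both sides | SVD of $Y$, aligned on the left only |
| Left subspace | Wedin's theorem | First identity in Eq. (3.4) |
| Right subspace | Theorem 1 of Cai and Zhang, with block computations and a case distinction | Second identity in Eq. (3.4) |
| Leading term | A third SVD, sub-exponential norms, Bernstein's inequality and a union bound over entries | Length of a projected Gaussian vector |
| Entrywise bound | A second decomposition and three further estimates | Eq. (2.4) with $a=Me_j/\sigma_1$ |

The individual devices have precedents. Alignment by a polar factor, with an error quadratic in the angle, is standard (see Cape et al., 2019), and we reprove it in Eq. (3.5). The identities in Eq. (3.4) are the residual equations behind the theorems of Davis and Kahan (1970) and Wedin (1972), in the easy case where the complementary block vanishes. The different sensitivity of left and right singular subspaces is the subject of Cai and Zhang (2018), and Lyu and Wang (2020) derive bounds of that kind from exact formulas. Conditioning on the leading block of a Gaussian sketch is central to Section 10 of Halko et al. (2011), and Nadler (2008) similarly resolves the noise along the signal scores in PCA. Zhang and Tang also use the independence of the two blocks, within their Bernstein argument. Our contribution is to combine these devices into a single directional estimate that yields the whole theorem.

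Two other row-wise results are related but do not give Theorem 2. Charisopoulos et al. (2020) treat subspace iteration under an additional assumption on the trailing part of the matrix. Palitta and Portaro (2026) control leverage scores through the largest principal angle, so their Gaussian bound has a factor $\sqrt n$ in the term of order $\zeta^{\tilde g}$.

## 3 Proofs for Section 2

### 3.1 Preliminaries

We quote one result (Davidson and Szarek, 2001, Theorem II.13). If $\Gamma$ is a $d\times p$ standard Gaussian matrix with $d\ge p$, then for every $t>0$,

$$
\mathbb P\bigl(\|\Gamma\|>\sqrt d+\sqrt p+t\bigr)\le e^{-t^2/2},\qquad
\mathbb P\bigl(\sigma_p(\Gamma)<\sqrt d-\sqrt p-t\bigr)\le e^{-t^2/2}.\tag{3.1}
$$

The case $p=1$ shows that a standard Gaussian vector in $\mathbb R^d$ is longer than $h_\delta(d)$ with probability at most $\delta$.

Let $B_\perp=(I-UU^\top)B$ and define

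$$
X=U^\top Y,\qquad Z=(I-UU^\top)Y=B_\perp G,\qquad\text{so that}\qquad Y^\top Y=X^\top X+Z^\top Z.
$$

By Eq. (1.1), the columns of $Y$ are independent centered Gaussian vectors with covariance

$$
BB^\top=U\Sigma^{2\tilde g}U^\top+U_\perp\Sigma_\perp^{2\tilde g}U_\perp^\top .
$$

Hence $X$ and $Z$ are independent, $\Sigma^{-\tilde g}X$ is a $k\times\tilde k$ standard Gaussian matrix, and $B_\perp$ has the same nonzero singular values as $\Sigma_\perp^{\tilde g}$.

Let

$$
\mathcal E=\Bigl\{\sigma_k(\Sigma^{-\tilde g}X)\ge c\sqrt{\tilde k}\ \text{ and }\ \|G\|\le3\sqrt n\Bigr\}.
$$

Apply Eq. (3.1) to $(\Sigma^{-\tilde g}X)^\top$ with $t=\sqrt{2\log\vartheta^{-1}}$, and to $G$ with $t=\sqrt n$. By Eq. (2.1), this gives $\mathbb P(\mathcal E)\ge1-\vartheta-e^{-n/2}$. Put $s=c\,\tilde k^{1/2}\sigma_k^{\tilde g}$. On $\mathcal E$ we have

$$
\sigma_k(Y)\ge\sigma_k(X)\ge s,\qquad \|Z\|\le3\sqrt n\,\sigma_{k+1}^{\tilde g}=\varepsilon s.\tag{3.2}
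$$

### 3.2 A technical lemma

Let $P$ be the orthogonal projection of $\mathbb R^{\tilde k}$ onto the row space of $X$. Take a polar decomposition $U^\top U_g=QH$, with $Q$ orthogonal and $H\succeq0$, and put $R=U_g-UQ$. The following lemma is deterministic.

**Lemma 1.** *If Eq. (3.2) holds, then for every $a\in\mathbb R^m$,*

$$
\|a^\top R\|\le s^{-1}\bigl(\|a^\top ZP\|+\varepsilon^2\|a^\top Z\|\bigr)+\varepsilon^2\|a^\top U\|.\tag{3.3}
$$

*Proof.* Let $S$ be the diagonal matrix of the $k$ largest singular values of $Y$, and let $W$ contain the right singular vectors paired with $U_g$. Then $\|W\|=1$, $\|S^{-1}\|\le1/s$, and

$$
U_g=YWS^{-1},\qquad W=Y^\top YWS^{-2}.
$$

Multiply the first equation by $I-UU^\top$ and the second by $I-P$. Since $(I-P)X^\top=0$, we obtain

$$
(I-UU^\top)U_g=ZWS^{-1},\qquad (I-P)W=(I-P)Z^\top ZWS^{-2}.\tag{3.4}
$$

By Eq. (3.2), these two matrices have norms at most $\varepsilon$ and $\varepsilon^2$, respectively. The Gram matrix of the first is $U_g^\top(I-UU^\top)U_g=I-H^2$. The eigenvalues of $H$ therefore lie in $[0,1]$, and

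$$
0\preceq I-H\preceq I-H^2\preceq\varepsilon^2I.\tag{3.5}
$$

The first identity in Eq. (3.4) also says that $U_g=UQH+ZWS^{-1}$. Thus

$$
R=ZPWS^{-1}+Z(I-P)WS^{-1}-UQ(I-H).\tag{3.6}
$$

Multiply by $a^\top$ and use $\|(I-P)W\|\le\varepsilon^2$ and $\|I-H\|\le\varepsilon^2$ to get Eq. (3.3). ∎

### 3.3 Proof of Theorem 1

Work on $\mathcal E$. The Gram matrix of $(I-U_gU_g^\top)U$ is $Q(I-H^2)Q^\top$. Hence $\sin\Theta(U_g,U)$ has the same singular values as $(I-UU^\top)U_g=B_\perp GWS^{-1}$, and

$$
\|\sin\Theta(U_g,U)\|_{\mathrm{ui}}\le\|B_\perp\|_{\mathrm{ui}}\,\|GWS^{-1}\|\le\frac{3\sqrt n}{s}\,\|\Sigma_\perp^{\tilde g}\|_{\mathrm{ui}}.
$$

For the spectral norm, the right side equals $\varepsilon$. Finally, $R^\top R=2(I-H)\preceq2(I-H^2)$, so $d_2(U_g,U)\le\|R\|\le\sqrt2\,\|\sin\Theta(U_g,U)\|$. ∎

### 3.4 Proof of Proposition 1

The vector $z=Z^\top a=G^\top B_\perp^\top a$ has distribution $\mathcal N(0,\tau^2I_{\tilde k})$, where $\tau=\|B_\perp^\top a\|\le\sigma_{k+1}^{\tilde g}$. It is independent of $X$, while $P$ is determined by $X$ and has rank at most $k$. Given $X$, the coordinates of $Pz$ in an orthonormal basis of the range of $P$ are therefore at most $k$ independent $\mathcal N(0,\tau^2)$ variables. By Eq. (3.1) with $p=1$, each of the inequalities

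$$
\|Pz\|\le\tau\,h_\delta(k),\qquad \|z\|\le\tau\,h_\delta(\tilde k)
$$

fails with probability at most $\delta$. When both hold and $\mathcal E$ occurs, Lemma 1 gives Eq. (2.4), because $\tau/s\le\zeta^{\tilde g}/(c\,\tilde k^{1/2})$. ∎

### 3.5 Proof of Theorem 2

We may assume $\delta<1/4$, and for Eq. (2.3) also $\gamma<1/4$, since otherwise the stated probabilities are negative. Then $\log\delta^{-1}\ge1$, so $h_\delta(d)\le4(d\log\delta^{-1})^{1/2}$ for every $d\ge1$. The right side of Eq. (2.4) is consequently at most

$$
\frac{4(k\log\delta^{-1})^{1/2}\zeta^{\tilde g}}{c\,\tilde k^{1/2}}+\frac{9n\|a^\top U\|\zeta^{2\tilde g}}{c^2\tilde k}+\frac{36n(\log\delta^{-1})^{1/2}\zeta^{3\tilde g}}{c^3\tilde k}\ \le\ r(\delta,\|a^\top U\|).
$$

The same holds with $\gamma$ in place of $\delta$.

**Bounding the rows.** Apply Proposition 1 to $a=e_1,\dots,e_m$. On $\mathcal E$, outside an event of probability at most $2m\delta$, we get $\|R\|_{2,\infty}\le r_{2,\infty}$. This proves Eq. (2.2).

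**Bounding the entries.** For $j\le n$ let $b_j=Me_j/\sigma_1$. These vectors are deterministic and satisfy

$$
\|b_j\|\le1,\qquad \|b_j^\top U\|=\|e_j^\top V\Sigma\|/\sigma_1\le\|V\|_{2,\infty}.
$$

Apply Proposition 1 to each of them with $\gamma$ in place of $\delta$. Outside a further event of probability at most $2n\gamma$, we get $\|b_j^\top R\|\le\tilde r_{2,\infty}$ for every $j$. Since $U_g=UQ+R$, the $(i,j)$ entry of $(U_gU_g^\top-UU^\top)M$ equals

$$
\sigma_1\,e_i^\top\bigl(RR^\top+UQR^\top+RQ^\top U^\top\bigr)b_j .
$$

The Cauchy–Schwarz inequality, applied to each of the three terms, gives Eq. (2.3).

The total failure probability is at most $2m\delta+\vartheta+e^{-n/2}$ for Eq. (2.2), and at most $2m\delta+2n\gamma+\vartheta+e^{-n/2}$ for Eq. (2.3). Both are smaller than the theorem allows. ∎

## References

Cai, T. T. and A. Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics* 46, 60–89.

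Cape, J., M. Tang, and C. E. Priebe (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Annals of Statistics* 47, 2405–2439.

Charisopoulos, V., A. R. Benson, and A. Damle (2020). Entrywise convergence of iterative methods for eigenproblems. *Advances in Neural Information Processing Systems* 33.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume I, 317–366. North-Holland.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 217–288.

Lyu, H. and R. Wang (2020). An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications. arXiv:2011.07669.

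Nadler, B. (2008). Finite sample approximation results for principal component analysis: A matrix perturbation approach. *Annals of Statistics* 36, 2791–2817.

Palitta, D. and S. Portaro (2026). Reliable randomized estimators for leverage scores, matrix coherence, and Lewis weights. arXiv:2612.03630.

Saibaba, A. K. (2019). Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms. *SIAM Journal on Matrix Analysis and Applications* 40, 23–48.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Zhang, Y. and M. Tang (2022). Perturbation analysis of randomized SVD and its applications to statistics. arXiv:2203.10262. Theorem and section numbers refer to the revised version bearing this title.
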